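# On a self-correcting Chebyshev acceleration of the circumcentered–reflection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two subspaces $U$ and $V$, the circumcentered–reflection method started in $V$ has rate $\rho_V=(\kappa-1)/(\kappa+1)$, where $\kappa=\sin^2\theta_p/\sin^2\theta_F$ is determined by the extreme positive principal angles. Chebyshev semi-iteration improves this to $\rho_{\rm Cheb}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ if both angles are known. Conjugate gradients do so without the angles, if started correctly and run exactly. We give a two-step recurrence that needs none of these conditions. It evaluates one circumcenter per step and has no parameter, counter or restart. From every pair of iterates, $k$ steps multiply the error by at most $(k+1)\rho_{\rm Cheb}^k$, and acceleration survives adversarial relative errors of order $1/\kappa$. We also prove that no continuous fixed-memory form of conjugate gradients has this stability. If a recurrence of depth $m\le\sqrt\kappa-1$ reproduces conjugate gradients in exact arithmetic, then finitely many arbitrarily small errors can slow it permanently to the rate $(\kappa-m-1)/(\kappa+m+1)$. As applications, we obtain restart-free, parameter-free methods with local rate $\rho_{\rm Cheb}$ for smooth strongly convex minimization and for intersecting a manifold with an affine subspace.

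## 1. Introduction

### 1.1. The problem and the available rates

Let $U,V\subseteq\mathbb R^n$ be subspaces with $V\not\subset U$, with projections $P_U,P_V$ and reflections $R_U,R_V$. The circumcentered–reflection method (CRM) of Behling, Bello-Cruz and Santos (2018) approximates $P_{U\cap V}(x)$ by iterating
$$C_T(x)=\operatorname{circumcenter}\{x,R_Ux,R_VR_Ux\}.$$
This map commutes with translations by $U\cap V$. To study it on $V$, we may therefore place the solution at the origin and work in $X=V\cap(U\cap V)^\perp$. The operator $M=(\mathrm{Id}-P_VP_U)|_X$ is self-adjoint. Its extreme eigenvalues are $a=\sin^2\theta_F$ and $b=\sin^2\theta_p$, where $\theta_F$ is the Friedrichs angle and $\theta_p$ is the largest principal angle. Put
$$\kappa=\frac ba,\qquad \rho_V=\frac{\kappa-1}{\kappa+1},\qquad \rho=\rho_{\rm Cheb}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Bello-Cruz (2026) shows that
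$$C_T(v)=v-\frac{\langle v,Mv\rangle}{\|Mv\|^2}\,Mv\qquad(0\ne v\in X),\tag{1}$$
and that the sharp contraction factor is $\rho_V$, a constant first identified by Bauschke et al. (2016). That paper contrasts CRM with Chebyshev semi-iteration, which has rate $\rho$ but must be tuned to both angles. It asks what a Chebyshev-type acceleration of $C_T$ itself can achieve, and whether operations like $C_T$ can generate conjugate gradients (CG).

The practical aim behind both questions is to obtain the rate $\rho$ while keeping two properties of CRM. It needs no information about the angles. It is also *self-correcting*: its guarantee applies from the current state, however that state was reached. The second property matters when projections are inexact or the sets are curved. CG has the first property but, as we will see, not the second.

From now on, $X$ is any real Hilbert space, $M$ is self-adjoint with spectrum in $[a,b]\subset(0,\infty)$, and $C_T$ is defined by (1) and $C_T(0)=0$. After scaling so that $b\le1$, every such $M$ comes from a pair of subspaces, namely $V=X\times\{0\}$ and $U=\{((\mathrm{Id}-M)^{1/2}x,M^{1/2}x):x\in X\}$. Taking the energy inner product of a positive definite linear system turns (1) into steepest descent, so the results cover that setting too.

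### 1.2. Main results: from the circumcenter to a stable optimal rate

Given a previous iterate $u$ and a current iterate $v$, let $c=C_T(v)$. Let $w$ be the component of $v-u$ orthogonal to $v-c$, and put $\gamma=-\langle v,w\rangle/\|w\|^2$, with $\gamma=0$ if $w=0$. Writing $\gamma_+=\max\{\gamma,0\}$, define
$$G(u,v)=c+\gamma w,\qquad\qquad F(u,v)=c+\frac{\gamma_+}{2+\gamma_+}\,w.\tag{2}$$
For two subspaces, $w\perp U\cap V$, so these formulas do not require knowledge of the solution.

The point $G(u,v)$ is the point of $\operatorname{aff}\{u,v,c\}$ nearest to the solution. Started with $v_{-1}=v_0$, the recurrence $v_{k+1}=G(v_{k-1},v_k)$ is a classical form of CG. Our method is $F$, which differs from $G$ in one scalar.

**Theorem 1.1 (The Chebyshev rate from every state).** *Let $v_{-1},v_0\in X$ be arbitrary.*

*(a) If $v_{k+1}=F(v_{k-1},v_k)$ for $k\ge0$, then*
$$\|v_k\|\le\min\{\rho_V^k,\ (k+1)\rho^k\}\,\|v_0\|.$$

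*(b) Let $0<\delta\le1/(400\kappa)$. If $v_{k+1}=F(v_{k-1},v_k)+e_k$ with $\|e_k\|\le\delta\|v_k\|$ for $k\ge0$, then*
$$\|v_k\|\le K\rho_\delta^k\|v_0\|,\qquad\text{where}\qquad 1-\rho_\delta^2=(1-4\sqrt{\kappa\delta})^2(1-\rho^2).$$
*The constant $K$ depends only on $\kappa$ and $\delta$. For $\delta=1/(400\kappa)$ one can take $K=6\kappa^{3/2}$.*

The second theorem shows that a departure from CG is necessary. It concerns recurrences that use the current iterate and $m$ earlier ones, have continuous coefficients, and agree with CG in exact arithmetic. We call them *CG-consistent of depth $m$* (Definition 5.1).

**Theorem 1.2 (Instability of the CG rate).** *Let $m\ge1$ and $\kappa\ge(m+1)^2$. There are a space $X$, an operator $M$ with spectrum $[a,b]$, and a point $v_0$ with the following property. For every CG-consistent recurrence of depth $m$ started at $v_0$ and every $\delta>0$, one can add errors $\|e_k\|\le\delta\|v_k\|$ at finitely many steps so that*
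$$\|v_{k+1}\|=\frac{\kappa-m-1}{\kappa+m+1}\,\|v_k\|\ne0\qquad\text{for all large }k.$$
*If errors are allowed at every step, $X$ can be taken finite-dimensional, depending on the recurrence and on $\delta$.*

### 1.3. Relation to prior work

Chebyshev semi-iteration is analyzed by Golub and Varga (1961), and its tolerance of errors by Golub and Overton (1988). It needs spectral bounds. These can be estimated during the run (Hageman and Young, 1981). For projections, Fält and Giselsson (2017) propose an online estimate of $\theta_F$, whose rate they study numerically. Zheng and Chen (2026) treat polynomial acceleration of alternating projections in a smooth nonlinear setting.

Attaining $\rho$ without parameters, in an exact run from the standard start, is classical (Hestenes and Stiefel, 1952; Craig, 1955). The form $G$ is essentially the method of parallel tangents of Shah, Buehler and Kempthorne (1964). For the distance-minimizing version used here, see Goujaud, Taylor and Dieuleveut (2022). Han et al. (2026) determine the cost of unknown angles at a fixed budget of exact projections.

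Crowder and Wolfe (1972) and Powell (1976) showed that CG with a wrong initial direction can converge only linearly. Greenbaum (1989) explains finite-precision CG over a number of steps limited by the precision. Golub and Ye (1999) and Notay (2000) analyze inexact preconditioning. Knyazev and Lashuk (2007) slow flexible CG to the steepest-descent rate, using preconditioners that vary throughout the range allowed by the condition number. In Theorem 1.2 the operator is fixed and the errors are arbitrarily small.

To our knowledge, the coefficient $\gamma_+/(2+\gamma_+)$ and both theorems are new. The proofs use three classical ideas: Wielandt's inequality, the Turán determinant of a three-term recurrence, and Aleksandrov's averaging of Clark measures (see Cima, Matheson and Ross, 2006). We prove the forms we need.

### 1.4. Complementary results

On the ray where CRM is slowest, $F$ generates the tuned Chebyshev iterates exactly (Proposition 3.4). No acceleration of $C_T$ by affine combinations has a better worst-case rate than $\rho$ (Example 3.5). Because $F$ is self-correcting, its rate carries over to nonlinear problems without restarts (Theorems 6.1 and 6.2).

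The table compares worst-case asymptotic rates at fixed $\kappa$. The last column is the limit as the relative error level tends to zero.

| Method | Needs the angles | Exact run | Small errors |
|---|---|---|---|
| CRM on $V$ | no | $\rho_V$ | $\rho_V$ |
| Chebyshev semi-iteration | yes | $\rho$ | $\rho$ |
| CG-consistent, depth $m\le\sqrt\kappa-1$ | no | $\rho$ | at least $\frac{\kappa-m-1}{\kappa+m+1}$ |
| The recurrence $F$ | no | $\rho$ | $\rho$ |

### 1.5. Organization

Section 2 treats conjugate pairs. Sections 3 and 4 prove the two parts of Theorem 1.1, and Section 5 proves Theorem 1.2. Section 6 contains the nonlinear results, and Section 7 discusses limitations and open questions.

## 2. Preliminaries

Call a pair $(u,v)$ *conjugate* if $\langle u,Mv\rangle=0$. This relation is symmetric. Let $Q_v$ be the orthogonal projection onto $\{Mv\}^\perp$, so that $Q_0=\mathrm{Id}$. In the notation of (2),
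$$c=Q_vv,\qquad w=c-Q_vu,\qquad \langle c,w\rangle=-\gamma\|w\|^2.\tag{3}$$
For $t\in[0,1]$, put
$$\Phi_t(u,v)=\langle v-u,\,v-tu\rangle=\|v-u\|^2-(1-t)\langle u,u-v\rangle.\tag{4}$$

**Lemma 2.1 (Conjugate pairs).** *If $(u,v)$ is conjugate, then:*

*(i) $|\langle u,v\rangle|\le\rho_V\|u\|\|v\|$;*

*(ii) $\Phi_{\rho^2}(u,v)\ge(\|v\|-\rho\|u\|)^2$;*

*(iii) $\max\{\|u\|^2,\|v\|^2\}\le\kappa\|v-u\|^2$ and $\|Mu\|\le b\|v-u\|$.*

*Proof.* We have $\langle u,v\rangle=\langle u,(\mathrm{Id}-\frac2{a+b}M)v\rangle$, and the operator here has norm at most $\rho_V$. This is (i). Part (ii) follows from
$$\Phi_{\rho^2}(u,v)=\|v\|^2-(1+\rho^2)\langle u,v\rangle+\rho^2\|u\|^2$$
and $(1+\rho^2)\rho_V=2\rho$. For (iii), conjugacy gives
$$\langle u,Mu\rangle+\langle v,Mv\rangle=\langle v-u,M(v-u)\rangle\le b\|v-u\|^2.$$
Now use $M\ge a\,\mathrm{Id}$ and $M^2\le bM$. ∎

Since $\|c\|^2=\langle c,v\rangle$, part (i) recovers the bound $\|C_T(v)\|\le\rho_V\|v\|$.

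## 3. From the circumcenter to the Chebyshev rate

By Lemma 2.1(ii), it suffices to contract $\Phi_t$ by the factor $t$ at $t=\rho^2$. This value is unknown, so we contract $\Phi_t$ by the factor $t$ for every $t$ at once.

### 3.1. A one-step identity

**Lemma 3.1.** *Let $u,v\in X$, $r=v-c$ and $\beta\in\mathbb R$. Then*
$$\Phi_t(v,c+\beta w)=t\|r\|^2+\bigl(\beta^2-(1-t)\beta\gamma\bigr)\|w\|^2,\tag{5}$$
$$\Phi_t(v,c+\beta w)-t\,\Phi_t(Q_vu,v)=(\beta-t)\bigl(\beta+t-(1-t)\gamma\bigr)\|w\|^2.\tag{6}$$

*Proof.* The vector $r$ is orthogonal to $c$ and $w$. Expanding
$$\Phi_t(v,c+\beta w)=\langle\beta w-r,\ (1-t)c+\beta w-tr\rangle$$
with (3) gives (5). Since $Q_vu=c-w$, we also have
$$\Phi_t(Q_vu,v)=\langle w+r,\ (1-t)c+tw+r\rangle=\|r\|^2+\bigl(t-(1-t)\gamma\bigr)\|w\|^2.$$
Subtracting $t$ times this from (5) gives (6). ∎

**Proposition 3.2 (Simultaneous contraction).** *Let $u,v\in X$ and $v^+=F(u,v)$. Then $(v,v^+)$ is conjugate and $\|v^+\|\le\|C_T(v)\|$. Moreover, for all $t\in[0,1]$,*
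$$\Phi_t(v,v^+)\le t\,\Phi_t(Q_vu,v),\tag{7}$$
$$\Phi_t(v,v^+)\le t\,\|v\|^2.\tag{8}$$

*Proof.* Put $\beta=\gamma_+/(2+\gamma_+)$, so that $\beta^2\le\beta\gamma$. Both $c$ and $w$ are orthogonal to $Mv$, which gives conjugacy. Also
$$\|v^+\|^2=\|c\|^2+(\beta^2-2\beta\gamma)\|w\|^2\le\|c\|^2.$$

If $\gamma\ge0$, then $\gamma-\beta=(1+\gamma)\beta$, and the right side of (6) equals
$$-(1+\gamma)(t-\beta)^2\|w\|^2.$$
If $\gamma<0$, then $\beta=0$ and it equals $-t\,(t+(1-t)|\gamma|)\|w\|^2$. This proves (7).

Finally, $\beta\|w\|\le\gamma_+\|w\|\le\|c\|$ by (3). Hence (5) gives
$$\Phi_t(v,v^+)\le t(\|r\|^2+\beta^2\|w\|^2)\le t\|v\|^2.\qquad∎$$

**Proof of Theorem 1.1(a).** Proposition 3.2 gives $\|v_{k+1}\|\le\rho_V\|v_k\|$. For $k\ge1$ the pair $(v_{k-1},v_k)$ is conjugate, so $Q_{v_k}v_{k-1}=v_{k-1}$. Apply (8) at the first step and (7) at all later steps, with $t=\rho^2$. By Lemma 2.1(ii),
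$$(\|v_k\|-\rho\|v_{k-1}\|)^2\le\Phi_{\rho^2}(v_{k-1},v_k)\le\rho^{2k}\|v_0\|^2.$$
Thus $\|v_k\|\le\rho\|v_{k-1}\|+\rho^k\|v_0\|$, and induction finishes the proof. ∎

**Remark 3.3 (The coefficient is forced).** Let $\gamma>0$. As a function of $t$, the right side of (6) is positive strictly between its roots $\beta$ and $(\gamma-\beta)/(1+\gamma)$. If these differ, then $\gamma/(2+\gamma)\in(0,1)$ lies strictly between them. So no other coefficient satisfies (7) for all $t$.

For $k\ge1$, the step has the semi-iterative form
$$v_{k+1}=v_{k-1}+\omega_k\bigl(C_T(v_k)-v_{k-1}\bigr).$$
When $\gamma\ge0$, the weight $\omega_k=1+\beta$ is the harmonic mean of the CRM weight $1$ and the CG weight $1+\gamma$.

### 3.2. Sharpness and optimality

**Proposition 3.4 (The worst-case ray).** *Let $a<b$ be eigenvalues of $M$ with unit eigenvectors $f_a,f_b$. Put $h_k=\sqrt b\,f_a+(-1)^k\sqrt a\,f_b$, and let $T_k$ be the value at $1/\rho_V$ of the $k$th Chebyshev polynomial. If $v_{-1}=v_0=h_0$, then the iterates of $F$ are $v_k=h_k/T_k$. In particular,*
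$$\|v_k\|=\frac{2\rho^k}{1+\rho^{2k}}\|v_0\|.$$

*Proof.* The pair $(h_k,h_{k+1})$ is conjugate, and (1) gives $C_T(h_k)=\rho_Vh_{k+1}$. This settles $k=0,1$. Suppose the formula holds at $k-1$ and $k$. Then $v_{k-1}=y_0h_{k+1}$ and $c=c_0h_{k+1}$, where $y_0=1/T_{k-1}>c_0=\rho_V/T_k$. Hence
$$\gamma=\frac{c_0}{y_0-c_0},\qquad v_{k+1}=\frac{c_0y_0}{2y_0-c_0}\,h_{k+1}.$$
The reciprocal of the last coefficient is $2T_k/\rho_V-T_{k-1}=T_{k+1}$. Finally, $T_k=(\rho^k+\rho^{-k})/2$. ∎

By the $k$th *CG iterate* from $v_0$ we mean the point of least norm in
$$v_0+\operatorname{span}\{Mv_0,\dots,M^kv_0\}.$$
The next example is a two-sided version of the standard tridiagonal lower bound (Nesterov, 2004). We will use it again in Section 5.

**Example 3.5.** Let $0<q<1$ and $\alpha>0$. On a space with orthonormal basis $(f_l)_{l\in\mathbb Z}$, define $M$ by
$$\alpha Mf_l=(1+q^2)f_l-q(f_{l-1}+f_{l+1}).$$
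Put
$$v_0=\sum_{l\in\mathbb Z}q^{|l|}f_l,\qquad Y_k=\sum_{l\ge k}q^lf_l,\qquad Z_k=\sum_{l\ge k}q^lf_{-l}.$$
Then $\alpha Mv_0=(1-q^2)f_0$, so the $k$th Krylov space is spanned by the vectors $f_l+f_{-l}$ with $0\le l<k$. For $k\ge1$ the CG iterate is therefore $Y_k+Z_k$, whose norm is at least $q^k\|v_0\|$.

For $q=\rho$ and $\alpha=(1+\rho)^2/b$, the spectrum of $M$ is $[a,b]$. Every point obtained from $v_0$ by affine combinations and $k$ evaluations of $C_T$ lies in the affine Krylov space above. Its norm is thus at least $\rho^k\|v_0\|$.

## 4. Stability under errors

An error changes $\Phi_t$ and also destroys conjugacy, which the next step restores by projecting the previous iterate. The following lemma bounds both effects. Throughout this section, $\tau=\kappa\delta\le1/400$.

**Lemma 4.1 (The cost of one error).** *Let $(z,x^\circ)$ be conjugate, with $\|z\|=1$ and $\eta=\|x^\circ-z\|\le1$. Let $x=x^\circ+e$ with $\|e\|\le\delta$. Then, for $\varepsilon\in[0,1]$,*
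$$\Phi_{1-\varepsilon}(Q_xz,x)\le\Phi_{1-\varepsilon}(z,x^\circ)+\tau\eta^2(12\eta+\varepsilon).$$

*Proof.* Put $t=1-\varepsilon$. Lemma 2.1(iii) gives $\delta\le\tau\eta^2\le\eta$, so
$$\Phi_t(z,x)-\Phi_t(z,x^\circ)=\langle e,\ 2(x^\circ-z)+\varepsilon z+e\rangle\le\tau\eta^2(3\eta+\varepsilon).\tag{9}$$
If $x=0$, then $Q_xz=z$ and we are done. Otherwise write $r=x-Q_xx=\mu Mx$, where $\mu=\langle x,Mx\rangle/\|Mx\|^2\le1/a$. Conjugacy and Lemma 2.1(iii) give
$$|\langle r,z\rangle|=\mu|\langle e,Mz\rangle|\le\mu\delta b\eta=\tau\eta\,a\mu.\tag{10}$$

We next bound $a\mu$. Put $\eta'=\|x-z\|\le(1+\tau)\eta$. From $\|r\|^2=\langle r,x\rangle\le\|r\|\eta'+\tau a\mu$ we obtain
$$a\mu\|x\|^2\le\mu\langle x,Mx\rangle=\|r\|^2\le\eta'^2+2\tau a\mu.$$
Add $a\mu\eta'^2\le\eta'^2$ to this. Since $\|x\|+\eta'\ge1$, we have $\|x\|^2+\eta'^2\ge1/2$. Therefore
$$a\mu\le\frac{4(1+\tau)^2}{1-4\tau}\,\eta^2\le\frac92\,\eta^2.$$
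By (10),
$$\Phi_t(Q_xz,x)-\Phi_t(z,x)=(1+t)\langle r,z\rangle+t(\|Q_xz\|^2-1)\le9\tau\eta^3.$$
Adding (9) proves the lemma. ∎

The cost is larger when the step $\eta$ is long. We compensate by using (7) with a smaller $t$ at such steps, which the potential below does automatically.

**Proof of Theorem 1.1(b).** Put $\chi=4\sqrt\tau\le1/5$ and $p=1/\chi-1$, so that $p/(p+1)=1-\chi$. Define
$$W_k=\max_{0\le\varepsilon\le1}\ \varepsilon^p\,\Phi_{1-\varepsilon}(Q_{v_k}v_{k-1},v_k)\ \ge0.$$
If $v_k=0$, all later iterates vanish. Otherwise, we claim that $W_{k+1}\le\rho_\delta^2W_k$.

By homogeneity, assume $\|v_k\|=1$. Apply Lemma 4.1 with $z=v_k$ and $x^\circ=F(v_{k-1},v_k)$. Its hypothesis $\eta\le1$ is (8) at $t=1$. By (4), the upper bound in the lemma is $\Gamma(\varepsilon)=A-\varepsilon L$, where
$$A\ge\eta^2,\qquad L\le\langle z,z-x^\circ\rangle.$$
Put $\ell=\max\{\eta,1-\rho^2\}\le1$. The Cauchy–Schwarz inequality and Lemma 2.1(ii) give $\ell\,\langle z,z-x^\circ\rangle\le\eta^2$, and hence $\ell L\le A$.

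The function $\varepsilon^p\Gamma(\varepsilon)$ attains its maximum over $[0,1]$ at $\hat\varepsilon=\min\{1,(1-\chi)A/L\}$, with $\hat\varepsilon=1$ if $L\le0$. Consequently
$$\hat\varepsilon\ge(1-\chi)\ell,\qquad\Gamma(\hat\varepsilon)\ge\chi\eta^2.$$
In particular $\eta\le\frac54\hat\varepsilon$, so
$$\tau\eta^2(12\eta+\hat\varepsilon)\le16\tau\eta^2\hat\varepsilon=\chi^2\eta^2\hat\varepsilon\le\chi\hat\varepsilon\,\Gamma(\hat\varepsilon).$$
Together with (7), this gives
$$(1-\chi\hat\varepsilon)\,\hat\varepsilon^p\,\Gamma(\hat\varepsilon)\le\hat\varepsilon^p\,\Phi_{1-\hat\varepsilon}(z,x^\circ)\le(1-\hat\varepsilon)W_k.$$
Since $W_{k+1}\le\hat\varepsilon^p\Gamma(\hat\varepsilon)$, the claim follows:
$$W_{k+1}\le\frac{1-\hat\varepsilon}{1-\chi\hat\varepsilon}\,W_k\le\bigl(1-(1-\chi)\hat\varepsilon\bigr)W_k\le\rho_\delta^2W_k.$$

It remains to compare $W_k$ with $\|v_k\|^2$. Lemma 4.1 and (8) give $W_1\le(1+13\tau)\|v_0\|^2$. For $\varepsilon_0=(1-\chi)(1-\rho^2)$ we have $\Phi_{1-\varepsilon_0}=\chi\Phi_1+(1-\chi)\Phi_{\rho^2}$. Lemma 2.1 therefore gives $W_k\ge\chi\varepsilon_0^p\|v_k\|^2/\kappa$. The theorem follows with
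$$K^2=\frac{(1+13\tau)\,\kappa}{\chi\,\varepsilon_0^p\,\rho_\delta^2}.$$
For $\tau=1/400$ we have $\chi=1/5$, $p=4$, $\varepsilon_0\ge\frac45\kappa^{-1/2}$ and $\rho_\delta^2\ge\frac9{25}$. Hence $K^2\le36\kappa^3$. ∎

**Remark 4.2.** The tuned method tolerates no larger order of error. Its stationary form is
$$v_{k+1}=v_k+\rho^2(v_k-v_{k-1})-\frac{(1-\rho)^2}{a}Mv_k.$$
From $v_{-1}=v_0=f_a$, it is stalled by the errors $e_k=(1-\rho)^2v_k$, whose relative size is below $4/\kappa$.

## 5. Conjugate gradients cannot be made self-correcting

**Definition 5.1.** A *recurrence of depth $m$* computes $v_{k+1}$, for $k\ge m$, as a linear combination of
$$v_{k-m},\dots,v_k,\qquad Mv_{k-m+1},\dots,Mv_k.$$
The coefficients are fixed functions of the Gram matrix of these vectors divided by $\|v_k\|^2$. The recurrence is *CG-consistent* if it satisfies the following two conditions.

1. It starts with the CG iterates $v_0,\dots,v_m$.
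2. For every positive definite $M$ and all consecutive nonzero CG iterates $v_{k-m},\dots,v_{k+1}$, it returns $v_{k+1}$, and its coefficients are continuous at the corresponding Gram matrix.

The map $G$ is an example of depth $1$. Projecting the solution onto $\operatorname{aff}\{v_{k-m},\dots,v_k,C_T(v_k)\}$ is an example of depth $m$. In the energy inner product, the definition also covers the Hestenes–Stiefel formula and limited-memory BFGS with initial matrix $\mathrm{Id}$ (Nocedal, 1980), both with exact line search.

We will construct orbits that look locally like exact CG on a much worse conditioned problem, and then steer CG toward them.

### 5.1. Orbits that imitate conjugate gradients

Call $v_{k-m},\dots,v_{k+1}$ a *$q$-chain* if, with $\alpha=(1+q)^2/b$ and some $C>0$,
$$\langle v_i,v_j\rangle=Cq^{2\max\{i,j\}}\qquad(k-m\le i,j\le k+1),$$
$$\alpha Mv_j=(1+q^2)v_j-v_{j+1}-q^2v_{j-1}\qquad(k-m<j\le k).$$

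**Lemma 5.2.** *On a $q$-chain, every CG-consistent recurrence of depth $m$ returns $v_{k+1}$, and its coefficients are continuous at the Gram matrix it uses.*

*Proof.* In Example 3.5, any $m+2$ consecutive vectors $Y_j+Z_j$ with $j\ge1$ form a $q$-chain. These are CG iterates, so the assertions hold for them. Any two $q$-chains correspond under a multiple of a linear isometry between their spans. By the second chain condition, this map also matches the vectors $Mv_j$ used by the recurrence. Thus the coefficients agree, and the outputs correspond. ∎

Assume $\kappa\ge(m+1)^2$ and put $q_*=(\kappa-m-1)/(\kappa+m+1)$, so that $q_*\ge\rho$. For $q\in[\rho,q_*]$, define $\varphi_q:[a,b]\to[0,\pi]$ by
$$|1-qe^{i\varphi_q(\lambda)}|^2=(1+q)^2\lambda/b.\tag{11}$$
This is possible because $q\ge\rho$. The function is jointly continuous in $(q,\lambda)$ and increasing in $\lambda$, with $\varphi_q(b)=\pi$. Let $\mathcal P_q(\varphi)=(1-q^2)/|1-qe^{i\varphi}|^2$ be the Poisson kernel.

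**Lemma 5.3 (Matching moments on $[a,b]$).** *There is a continuous path $q\mapsto\xi_q$, $q\in[\rho,q_*]$, of nonnegative functions in $L^2[a,b]$ such that*
$$\int_a^b\cos(j\varphi_q)\,\xi_q^2\,d\lambda=q^j\qquad(0\le j\le m+1),\tag{12}$$
*and $\xi_\rho^2=\mathcal P_\rho(\varphi_\rho)\,\varphi_\rho'/\pi$.*

*Proof.* Put $d=m+1$ and $\sigma=(1-q)/(1+q)\in[d/\kappa,\kappa^{-1/2}]$. Consider the Blaschke product
$$B(z)=z^d\,\frac{z-q}{1-qz}.$$
We have $B(e^{i\varphi})=e^{i\Psi(\varphi)}$, where
$$\Psi(\varphi)=d\varphi+2\arctan\bigl(\sigma^{-1}\tan(\varphi/2)\bigr)$$
is increasing on $[0,\pi]$. Put $\vartheta=\Psi(\varphi_q(a))$.

We first show that $\vartheta<\pi$. Write $\varphi_q(a)=2\psi$. By (11),
$$\sigma^2\cos^2\psi+\sin^2\psi=1/\kappa.$$
If $\psi=0$, then $\vartheta=0$. Otherwise $0<\sin\psi<\kappa^{-1/2}\le1/2$, and $\sigma\sqrt\kappa>d\sin\psi$. Hence
$$\arctan\frac{\sigma}{\tan\psi}=\arcsin(\sigma\sqrt\kappa\cos\psi)>\arcsin\Bigl(\frac d2\sin2\psi\Bigr)\ge d\psi.$$
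The last step uses $d\ge2$ and the convexity of $\arcsin$ on $[0,1]$. The resulting inequality is equivalent to $\vartheta<\pi$.

For $|j|\le d$ and $l\ge1$, the function $z^jB(z)^l$ is analytic on the closed disc and vanishes at $q$. By Poisson's formula, its integral against $\mathcal P_q$ is zero. Conjugation gives the same for $l\le-1$, and for $l=0$ the normalized integral is $q^{|j|}$. Comparing Fourier coefficients, we see that the image of $e^{ij\varphi}\mathcal P_q(\varphi)\,d\varphi/2\pi$ under $B$ is $q^{|j|}$ times normalized arc length. Evaluating on a symmetric arc gives
$$\int_0^\pi\cos(j\varphi)\,\mathbf 1_{\{\cos\Psi(\varphi)\le\cos\vartheta\}}\,\mathcal P_q(\varphi)\,d\varphi=(\pi-\vartheta)\,q^{j}\qquad(0\le j\le d).$$
The indicator vanishes for $0\le\varphi<\varphi_q(a)$. A change of variables therefore proves (12) for
$$\xi_q^2=\frac{\mathcal P_q(\varphi_q)\,\varphi_q'}{\pi-\vartheta}\ \mathbf 1_{\{\cos\Psi(\varphi_q)\le\cos\vartheta\}}.$$
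At $q=\rho$ we have $\vartheta=0$, which gives the stated formula. As $q'\to q$, we have $\xi_{q'}\to\xi_q$ at all but finitely many points. All these functions have norm one, so they also converge in $L^2$. ∎

### 5.2. Steering with small errors

**Proof of Theorem 1.2.** Let $X=L^2([a,b];\mathbb C)$, with the real inner product $\operatorname{Re}\int x\bar y\,d\lambda$, and let $M$ be multiplication by $\lambda$. The functions
$$f_l=e^{il\varphi_\rho}(\varphi_\rho'/\pi)^{1/2}\qquad(l\in\mathbb Z)$$
are orthonormal. By (11), $M$ acts on them as in Example 3.5 with $q=\rho$. Take $v_0,Y_k,Z_k$ from that example. Summing the geometric series shows that $Y_k=g_0(\rho e^{i\varphi_\rho})^k\xi_\rho$, for a function $g_0$ of constant modulus.

We have two families of chains in $X$.

- For $s\in[0,1]$, consecutive vectors $Y_j+sZ_j$ with $j\ge1$ form $\rho$-chains, since the $Y$'s are orthogonal to the $Z$'s.
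- For $q\in[\rho,q_*]$ and any function $g$ of constant nonzero modulus, consecutive vectors $g(qe^{i\varphi_q})^j\xi_q$ form $q$-chains. The two chain conditions follow from (12) and (11), respectively.

We move slowly through the first family and then through the second. Fix a large integer $N$. Let $s_k=1$ for $k\le m+1$, and let it then decrease to $0$ in $N$ equal steps. Keep $q_k=\rho$ until that time, and let it then increase to $q_*$ in $N$ equal steps. Both sequences are constant from $k_0=m+1+2N$ on. Define
$$g_k=q_ke^{i\varphi_{q_k}}g_{k-1},\qquad v_k=g_k\xi_{q_k}+s_kZ_k\qquad(k\ge1).$$
Then $v_0,\dots,v_{m+1}$ are the exact CG iterates.

The maps $q\mapsto\xi_q\in L^2$ and $q\mapsto\varphi_q\in L^\infty$ are uniformly continuous. Hence each window $v_{k-m},\dots,v_{k+1}$ with $k\ge m+1$ is within $o(1)\|v_k\|$ of a chain in one of the two families. This estimate is uniform in $k$ as $N\to\infty$.

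The normalized Gram matrices of these chains form a compact set. By Lemma 5.2, the coefficients of the recurrence are continuous at each of its points, and the recurrence reproduces each chain. Its output on our window therefore differs from $v_{k+1}$ by $o(1)\|v_k\|$, again uniformly in $k$. Choose $N$ so that these errors are at most $\delta\|v_k\|$. For $k\ge k_0+m$ the windows are exact $q_*$-chains. Thus no further errors are needed, and $\|v_{k+1}\|=q_*\|v_k\|$.

For the finite-dimensional statement, take a fine partition of $[a,b]$ and let $X'$ be its space of step functions. Let $M'$ be multiplication by a step function $\lambda'$ that takes a value in each cell, including the values $a$ and $b$. Define a sequence in $X'$ as follows.

- Let $v_0'$ be the projection of $v_0$, and let $v_1',\dots,v_{m+1}'$ be its CG iterates for $M'$.
- For $m+1<k\le k_0$, let $v_k'$ be the projection of $v_k$.
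- For $k\ge k_0$, put $v_{k+1}'=q_*e^{i\varphi_{q_*}(\lambda')}v_k'$.

As the partition is refined, $\lambda'\to\lambda$ uniformly and $v_k'\to v_k$ for each fixed $k$. For the CG iterates, this uses the linear independence of $Mv_0,\dots,M^{m+1}v_0$. So, for large $N$ and a sufficiently fine partition, the preceding error bound holds for $k\le k_0+m$. Every later window is a scaled image of the window at $k_0+m$ under an orthogonal map commuting with $M'$. It therefore needs the same relative error. ∎

## 6. Beyond subspaces

A nonlinear iteration enters the region where linearization is accurate in a state we do not control. Since Theorem 1.1(a) holds from every state, this causes no loss in the rate.

### 6.1. Smooth minimization

Let $f:X\to\mathbb R$ be strongly convex with Lipschitz gradient and minimizer $\bar x$. Given $(u,v)$ with $g=\nabla f(v)\ne0$, let $c$ and $y$ minimize $f$ on the lines $v+\mathbb Rg$ and $u+\mathbb Rg$, respectively. Put $w=c-y$, let $\gamma$ minimize $f(c+\gamma w)$, and set
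$$v^+=c+\frac{\gamma_+}{2+\gamma_+}\,w.\tag{13}$$
Take $\gamma=0$ if $w=0$, and $v^+=v$ if $g=0$. A step uses one gradient direction and three exact line searches.

**Theorem 6.1.** *Suppose $\nabla f$ is Fréchet differentiable at $\bar x$, and $M=\nabla^2f(\bar x)$ has spectrum in $[a,b]$. From every $(v_{-1},v_0)$, the iterates of (13) converge to $\bar x$, and*
$$\limsup_{k\to\infty}\|v_k-\bar x\|^{1/k}\le\rho.$$

*Proof.* Convexity gives $f(v^+)\le f(c)$. Each step is thus at least as good as steepest descent, so $v_k\to\bar x$. Assume $\bar x=0$, and use the energy inner product of $M$. In it, $M$ is still self-adjoint with the same spectrum.

If $x'$ minimizes $f$ on $x+\mathbb Rh$, then $\|x'\|=O(\|x\|)$. Since $\nabla f(x')=Mx'+o(\|x'\|)$, optimality gives $\langle x',h\rangle=o(\|x\|)\|h\|$. So $x'$ is within $o(\|x\|)$ of the projection of $x$ onto $h^\perp$, uniformly in $h$. As $(u,v)\to0$, it follows that
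$$c=Q_vv+o(\|v\|),\qquad y=Q_vu+o(\|u\|),\qquad \gamma\|w\|=-\frac{\langle c,w\rangle}{\|w\|}+o(\|c\|).$$

With $s=\gamma\|w\|$, the correction in (13) is $s_+w/(s_++2\|w\|)$, which is $\frac12$-Lipschitz in $s$. For $s=-\langle c,w\rangle/\|w\|$, it is a positively homogeneous function of $(c,w)$. This function is uniformly continuous on bounded sets, because it is so away from $w=0$ and its norm is at most $\|w\|$. Consequently
$$v^+=F(u,v)+o(\|u\|+\|v\|).$$

The map $F$ is also positively homogeneous and uniformly continuous on bounded sets; near $v=0$, use $\|F(u,v)\|\le\|v\|$. Hence any fixed number $N$ of steps agrees with $N$ steps of $F$ up to $o(\|u\|+\|v\|)$. With $D_k=\|v_{k-1}\|+\|v_k\|$, Theorem 1.1(a) yields
$$D_{k+N}\le\bigl(2(N+1)\rho^{N-1}+o(1)\bigr)D_k\qquad(k\to\infty).$$
Thus $\limsup D_k^{1/k}\le(2(N+1)\rho^{N-1})^{1/N}$. Let $N\to\infty$. ∎

### 6.2. A manifold and an affine subspace

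Let $U\subset\mathbb R^n$ be a $C^2$ submanifold of positive codimension, and let $V$ be an affine subspace with direction $E$. No solution is now available as an origin. We therefore store the last step as $P_E\zeta$, where $\zeta$ is approximately normal to $U$.

Given $(v,\zeta)\in V\times\mathbb R^n$, put $y=P_Uv$. If $y=v$, set $(v^+,\zeta^+)=(v,0)$. Otherwise compute
$$\nu=\frac{\|v-y\|^2}{\|P_E(v-y)\|^2}(v-y),\qquad r=P_E\nu,\qquad \hat\zeta=(\mathrm{Id}-P_U)(y+\zeta),$$
$$h=\hat\zeta-\frac{\langle\hat\zeta,r\rangle}{\|r\|^2}\,\nu,\qquad \gamma=-\frac{\langle v-y,h\rangle}{\|P_Eh\|^2},$$
with $\gamma=0$ if $P_Eh=0$, and set
$$\zeta^+=\frac{\gamma_+}{2+\gamma_+}\,h-\nu,\qquad v^+=v+P_E\zeta^+.\tag{14}$$
A step uses two projections onto $U$, and no derivative or line search.

**Theorem 6.2.** *Let $x^*\in U\cap V$, let $T$ be the tangent space of $U$ at $x^*$, and assume $T+E=\mathbb R^n$. Let $\rho$ be the Chebyshev rate of the pair $(T,E)$, and let $\rho'\in(\rho,1)$. For all $(v_0,\zeta_0)$ close enough to $(x^*,0)$, the iterates $v_k$ of (14) converge to a point of $U\cap V$, with error $O(\rho'^k)$.*

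*Proof.* Transversality gives a constant $C$ with $\|\zeta\|\le C\|P_E\zeta\|$ for every normal $\zeta$ to $U$ at a point near $x^*$. The projection $P_U$ is $C^1$ near $x^*$, with derivative $P_T$ at $x^*$ (Lewis and Malick, 2008). So the step is well defined near $(x^*,0)$.

Consider first the tangent problem $(T,E)$, with $v\in X=E\cap(T\cap E)^\perp$. Here $\hat\zeta,\nu,h\in T^\perp$. Moreover, $v-r=C_T(v)$ and $\langle v-y,h\rangle=\langle v,P_Eh\rangle$. Thus
$$v^+=F(v-P_E\hat\zeta,v),\qquad \zeta^+\in T^\perp,\qquad P_E\zeta^+=v^+-v.$$
Theorem 1.1(a) and (8) at $t=1$ give
$$\|v_N\|+\|\zeta_N\|\le\bigl((N+1)\rho^N+CN\rho^{N-1}\bigr)\|v_0\|.$$
Fix $N$ so that the factor on the right is below $\rho'^N$.

For the original problem, put $\Delta(v,\zeta)=\operatorname{dist}(v,U\cap V)+\|\zeta\|$. Consider any states $(v^j,\zeta^j)\to(x^*,0)$ with $\Delta_j=\Delta(v^j,\zeta^j)>0$. Move the origin to a point of $U\cap V$ nearest to $v^j$, and rescale by $1/\Delta_j$. Along a subsequence, the rescaled states converge to some $(v,\zeta)$ with $\|v\|\le1$. We have $v\in X$, because $U\cap V$ is a manifold with tangent space $T\cap E$ at $x^*$. The rescaled projections onto $U$ converge locally uniformly to $P_T$.

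We check that a step commutes with this limit. The vectors $\nu/\|r\|$ are bounded and accumulate in $T^\perp$. Along a further subsequence, $h$ therefore converges to some $h_\infty\in T^\perp$. If $h_\infty=0$, the first term of $\zeta^+$ tends to zero. If $h_\infty\ne0$, then $P_Eh_\infty\ne0$ and $\gamma$ converges. For $v\notin T$, the limits are those of the tangent step. For $v\in T$, we have $v-y\to0$, so $\nu\to0$, and either $h\to0$ or $\gamma\to0$. Then $\zeta^+\to0$, which again agrees with the tangent step.

Applying this $N$ times and arguing by contradiction, we obtain a neighborhood of $(x^*,0)$ with the following property. From any state $(v,\zeta)$ in it, $N$ steps multiply $\Delta$ by at most $\rho'^N$, and all intermediate points lie within $3\Delta(v,\zeta)$ of $v$. Summing the geometric series shows that orbits started in a smaller neighborhood stay in this one at the times $N,2N,\dots$, and converge as claimed. ∎

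## 7. Concluding remarks and open questions

The circumcenter admits a Chebyshev-type acceleration that remains parameter-free and self-correcting, and its worst-case rate $\rho_{\rm Cheb}$ is optimal. The circumcenter also generates conjugate gradients. By Theorem 1.2, a continuous recurrence of fixed depth cannot do both.

These results have limits. The recurrence $F$ gives up finite termination, as Proposition 3.4 shows, and exact CG from the standard start is never slower. The errors in Theorem 1.2 are adversarial, and their number grows as $\delta\to0$, so the theorem does not describe typical rounding errors. It also does not cover restart schemes driven by a counter or a stored residual.

Three questions remain open:

1. Can the factor $k+1$ in Theorem 1.1(a) be replaced by a constant?
2. Can a self-correcting recurrence of larger depth exploit gaps in the spectrum of $M$?
3. Is (13) accelerated globally on smooth strongly convex functions, or only near the solution?
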